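# Measuring Quantum States One Copy at a Time: The Worst-Case Overhead for Testing Is $\widetilde\Theta(d^2)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak Schur sampling is the optimal measurement for the entropy, and for every other spectral property, of a $d$-dimensional quantum state. However, it is entangled across all copies of the state. We ask how many more copies may be needed when they are measured one at a time, with each measurement chosen adaptively. In every earlier separation known to us the overhead is $O(d)$. We show that the worst-case overhead for testing is $d^2$, up to a factor $O(\log^{3/2}d)$.

For the upper bound, any test on $N$ identical copies can be replaced by $O(d^2N)$ adaptive single-copy measurements. The same holds for estimating any real-valued property, with the additive error doubled. For the lower bound, we give two spectra that weak Schur sampling distinguishes with $N$ copies, while every adaptive single-copy algorithm needs $\Omega(d^2N/\log^{3/2}d)$. One spectrum is flat, and the other is the same spectrum with a small amount of depolarizing noise. All bounds concern copies, not running time.

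## 1 Introduction

Acharya, Issa, Shende and Wagner [AISW17] asked how many copies of an unknown state $\rho$ are needed to estimate its entropy. They allowed arbitrary measurements, so they could restrict attention to weak Schur sampling. That measurement acts coherently on all the copies. An experiment without quantum memory must instead measure each copy as it arrives.

The cost of this restriction has been determined one problem at a time. It is a factor $\sqrt d$ for purity testing and mixedness testing, and a factor $d$ for tomography. In local parameter estimation, a factor linear in $d$ is conjectured to be the largest possible [DCS+24]. One might therefore expect that entangling the copies never saves more than a factor $d$.

This expectation is false, already for distinguishing two spectra. Up to logarithms, the largest saving in a testing problem is $d^2$.

### 1.1 A Quantum-Free Example

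Write $d=r+s$, and consider the spectra

$$
\eta=\Big(\underbrace{\tfrac1r,\dots,\tfrac1r}_{r},\underbrace{0,\dots,0}_{s}\Big),\qquad
\nu=\Big(\underbrace{\tfrac{1-\varepsilon}r,\dots,\tfrac{1-\varepsilon}r}_{r},\underbrace{\tfrac\varepsilon s,\dots,\tfrac\varepsilon s}_{s}\Big),\tag{1}
$$

with $\varepsilon\le d^{-2}$. The von Neumann and Rényi entropies of $\eta$ all equal $\log r$. Those of $\nu$ are at least $\log r+\varepsilon$.

Weak Schur sampling on $N$ copies returns a Young diagram. Its number of rows is distributed as the length of the longest strictly decreasing subsequence of $N$ independent letters drawn from the spectrum (see [OW15]).

Under $\eta$ this length is at most $r$. Under $\nu$, wait for a letter larger than $r$, and then for the letters $r,r-1,\dots,1$ in turn. The expected wait is

$$
\frac1\varepsilon+\frac{r^2}{1-\varepsilon}\le\frac3\varepsilon.\tag{2}
$$

By Markov's inequality, $\lceil 9/\varepsilon\rceil$ copies distinguish the two spectra. Even with a known eigenbasis, $\Omega(1/\varepsilon)$ copies are needed.

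This is the rank tester of O'Donnell and Wright [OW15]. The example was suggested by the analysis of Rényi orders below one in [AISW17]. There, for a spectrum with one heavy eigenvalue, the rows below the first count the light letters exactly, with high probability. We show that when there are many heavy eigenvalues, single-copy measurements are very poor at seeing the light ones.

### 1.2 Organization

Sections 1.3–1.5 give the results, techniques and related work. Section 2 defines the models, and Section 3 collects probabilistic tools. Section 4 proves the upper bound and Section 5 the lower bound. Two auxiliary lemmas are proved in the appendices.

### 1.3 Our Results

For a testing problem $\mathcal P$, let $C(\mathcal P)$ be the copy complexity with arbitrary measurements. Let $C_1(\mathcal P)$ be the copy complexity with adaptive single-copy measurements.

> How large can $C_1(\mathcal P)/C(\mathcal P)$ be in dimension $d$?

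**Theorem 1.** For all sufficiently large $d$,

$$
\Omega\!\left(\frac{d^2}{\log^{3/2}d}\right)\le\sup_{\mathcal P}\frac{C_1(\mathcal P)}{C(\mathcal P)}\le O(d^2),
$$

where the supremum is over testing problems in dimension $d$ with $C(\mathcal P)<\infty$. The same bounds hold for the supremum over unitarily invariant problems.

**Upper bound.** The upper bound needs no symmetry, rank or spectral gap assumption. It also covers estimation of a real-valued property $f$ to additive error $\varepsilon$.

**Theorem 2.** For every testing problem $\mathcal P$ and every real-valued property $f$ in dimension $d$,

$$
C_1(\mathcal P)=O\big(d^2\,C(\mathcal P)\big),\qquad C_1(f,d,2\varepsilon)=O\big(d^2\,C(f,d,\varepsilon)\big).
$$

The measurements depend only on the dimension, the number of copies and the earlier outcomes. The problem can be chosen after the data are collected.

**Lower bound.** Let $\mathcal P_{r,s,\varepsilon}$ be the problem of deciding whether $\rho$ has spectrum $\eta$ or spectrum $\nu$.

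**Theorem 3.** There is an absolute constant $K$ such that, if $d=r+s$, $1\le s\le r/(K\log d)$ and $0<\varepsilon\le d^{-5}$, then

$$
C(\mathcal P_{r,s,\varepsilon})=\Theta\!\left(\frac1\varepsilon\right),\qquad
C_1(\mathcal P_{r,s,\varepsilon})=\Omega\!\left(\frac{d^{3/2}\sqrt s}{\varepsilon\log d}\right).
$$

Theorem 1 follows from Theorems 2 and 3 with $s=\lfloor d/(2K\log d)\rfloor$.

| Problem | Arbitrary measurements | Adaptive single-copy measurements |
|---|---|---|
| Pure versus maximally mixed [CCHL21] | $\Theta(1)$ | $\Theta(\sqrt d)$ |
| Mixedness [OW15, CHLL22] | $\Theta(d/\varepsilon^2)$ | $\Theta(d^{3/2}/\varepsilon^2)$ |
| Tomography [OW16, HHJ+17, CHL+23] | $\Theta(d^2/\varepsilon^2)$ | $\Theta(d^3/\varepsilon^2)$ |
| Spectra (1), with the above $s$ and $\varepsilon\le d^{-5}$ | $\Theta(1/\varepsilon)$ | $\widetilde\Theta(d^2/\varepsilon)$ |
| Any testing problem | $N$ | $O(d^2N)$ |

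*Table 1: Copy complexities. The last two rows are proved here. The tilde hides powers of $\log d$ only.*

Theorem 2 concerns tests and scalar estimates. We do not claim it for tasks with many valid answers, such as sampling the outcome of a given measurement.

### 1.4 Our Techniques

**Upper bound.** We first find a basis that roughly diagonalizes $\rho$. We then estimate the acceptance probability of the $N$-copy test by a U-statistic. Each term of its variance is bounded by squared Frobenius norms of certain compressions of the test. We bound their operator norms by symmetry and their ranks by counting dimensions. The single-copy measurement costs one factor $d$, and the rank costs the other.

**Lower bound.** The heuristic is simplest when $r$ and $s$ are comparable. After $n$ single-copy measurements, the estimated support of $\rho$ misses mass about $d^3/n$. This mass is a sum of about $d^2$ squared errors, so it can be predicted only to within $d^2/n$. A smaller amount of real noise should be invisible.

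To prove this, we encode the support in a Gaussian matrix. For each complete transcript we construct a small change of that matrix which compensates for the noise, and which avoids the directions that the transcript has measured accurately. Comparing three noise levels cancels the first-order terms. It also allows the change of variables to depend on the whole transcript.

The remaining difficulty is to show that enough unmeasured directions exist. After removing a few rows, we couple the hidden matrix to a Gaussian matrix that is independent of the transcript and close in operator norm. Standard random matrix bounds then apply despite the adaptivity.

### 1.5 Related Work

#### 1.5.1 Spectral Properties

With arbitrary measurements, the entropy questions left open in [AISW17] are now settled up to constant or logarithmic factors [CGW26, CW26, Wan26]. So is spectrum estimation [PSTW26, FOW26, BST26, Wan26]. Single-copy spectrum estimators appear in [PTTW25, BST26]. The latter uses a factor $d$ more copies than its entangled counterpart.

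#### 1.5.2 Single-Copy Measurements

Separations for adaptive algorithms were proved in [BCL20, CCHL21, CHLL22, CHL+23]. Liu [Liu26] determined the single-copy complexity of each fixed moment at constant accuracy. Akresh, Beckey and Leditzky [ABL26] proved an $\Omega(\sqrt d)$ lower bound for every nontrivial unitarily invariant property. We know of no earlier separation by a factor superlinear in $d$.

The closest general upper bound we know follows from adaptive tomography [CHL+23, FO24]. One learns $\rho$ to infidelity $O(1/N)$ and evaluates the test on the estimate. This takes $d^3N$ copies up to logarithmic factors.

Fisher information limits for separate measurements go back to Gill and Massar [GM00]. Theorem 3 does not contradict the conjecture of [DCS+24]. That conjecture concerns Cramér–Rao bounds, whereas our example involves a change of rank.

#### 1.5.3 Sources of the Tools

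U-statistics of single-copy estimates are used in [HKP20, PTTW25]. The quantum Hoeffding decomposition [GB10], used for spectral estimation in [CGW26, BST26], corresponds to the case of Lemma 7 in which only $Q_1$ occurs. Measurements on pairs of basis vectors appear in [FO24]. Our first stage combines the concentration argument of [GKKT20] with recursive preconditioning as in [KLSU19]. An entangled relative-error guarantee appears in [PSTW26].

Lemma 4 is the standard synchronous coupling of Langevin diffusions. The least-norm displacement in Section 5.4 is modelled on the usual construction in Malliavin calculus.

## 2 Quantum Measurements and Property Testing

Throughout, $d\ge2$. A *testing problem* is a pair $\mathcal P=(\mathcal P_0,\mathcal P_1)$ of disjoint nonempty sets of density matrices on $\mathbb C^d$. An algorithm solves it if, given independent copies of any $\rho\in\mathcal P_b$, it outputs $b$ with probability at least $2/3$. The problem is *unitarily invariant* if both sets are closed under unitary conjugation.

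A *single-copy algorithm* works in rounds. In each round it chooses a POVM on $\mathbb C^d$, using private randomness and all earlier outcomes, and applies it to a fresh copy. We take each POVM to have finitely many outcomes. Continuous POVMs are random mixtures of such measurements [CDS07].

The quantities $C(\mathcal P)$ and $C_1(\mathcal P)$ are the least numbers of copies needed by arbitrary and by single-copy algorithms. We define $C(f,d,\varepsilon)$ and $C_1(f,d,\varepsilon)$ in the same way, for estimating $f(\rho)$ to within $\varepsilon$ with probability at least $2/3$.

## 3 Preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm. Logarithms are natural, and implied constants are absolute. A *standard Gaussian matrix* has independent complex entries with density $\pi^{-1}e^{-|z|^2}$.

The first lemma lists standard properties of the Hellinger affinity.

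**Lemma 1.** For distributions $P$ and $Q$,

$$
d_{TV}(P,Q)^2\le1-\Big(\sum_y\sqrt{P(y)Q(y)}\Big)^2.
$$

If $|Q(y)-P(y)|\le\delta P(y)$ for all $y$, then $d_{TV}(P^{\otimes n},Q^{\otimes n})=O(\delta\sqrt n)$.

**Lemma 2 (matrix Freedman inequality [Tro11]).** Let $D_t$ be $d_1\times d_2$ martingale differences with $\|D_t\|\le b$. Suppose that $\sum_t\mathbb E_{t-1}D_tD_t^*$ and $\sum_t\mathbb E_{t-1}D_t^*D_t$ have norm at most $V$ almost surely. Then

$$
\Pr\Big(\Big\|\sum_tD_t\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{V+bx/3}\Big).
$$

Consequently $\mathbb E\|\sum_tD_t\|=O\big(\sqrt{V\log(d_1+d_2)}+b\log(d_1+d_2)\big)$.

**Lemma 3 ([Ver12, Tro12]).**

1. For $s\le k$, the singular values of a $k\times s$ standard Gaussian matrix lie in $\sqrt k\pm O(\sqrt s+x)$ with probability at least $1-2e^{-x^2}$.
2. Let $\Gamma$ be a centered $d_1\times d_2$ matrix with jointly Gaussian entries, and suppose $\|\mathbb E\Gamma\Gamma^*\|,\|\mathbb E\Gamma^*\Gamma\|\le V$. Then $\Pr(\|\Gamma\|\ge x)\le(d_1+d_2)e^{-x^2/(2V)}$.

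**Lemma 4.** Let $X\in\mathbb R^D$ have density proportional to $e^{-|x|^2+\phi(x)}$, where $\phi$ is smooth with bounded gradient. Then $X$ can be coupled to $X'$ with density proportional to $e^{-|x|^2}$ so that, for every seminorm $\mathsf N$,

$$
\mathbb E\,\mathsf N(X-X')\le\mathbb E\,\mathsf N\big(\tfrac12\nabla\phi(X)\big).
$$

Lemma 4 is proved in Appendix A.

## 4 Achievability

The algorithm starts by finding a basis adapted to $\rho$.

**Lemma 5.** For $0<\beta\le1$, there is a single-copy algorithm that uses $O(d^2/\beta)$ copies and outputs an orthonormal basis. With probability at least $0.99$, the diagonal part of $\rho$ in this basis satisfies

$$
\operatorname{diag}(\rho)\preceq3(\rho+\beta I).\tag{3}
$$

The proof is in Appendix B.

**Algorithm 1** (with an integer parameter $m\ge d^2$).

1. Apply Lemma 5 with $\beta=d^2/m$ to obtain a basis $e_1,\dots,e_d$.
2. For $i=1,\dots,m$, take two fresh copies. Measure the first in this basis, with outcome $c$. Measure the second with the POVM
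$$
\Big\{\tfrac1{4(d-1)}(e_a+\omega e_b)(e_a+\omega e_b)^*:\ a<b,\ \omega^4=1\Big\}.
$$
From the outcomes, form
$$
\hat\rho_i=e_ce_c^*+(d-1)(\bar\omega\,e_ae_b^*+\omega\,e_be_a^*).
$$
3. Given an operator $M$ on $N$ copies, output the average $\hat\mu(M)$ of $\operatorname{tr}\big(M\,\hat\rho_{i_1}\otimes\cdots\otimes\hat\rho_{i_N}\big)$ over all tuples of distinct indices.

The algorithm uses $O(m)$ copies, and $\hat\mu$ is linear in $M$. Let $\mathcal E$ be the event (3).

**Theorem 4.** If $M$ is Hermitian, $\|M\|\le1$ and $m\ge12800\,d^2N$, then

$$
\mathbb E\Big[\big(\hat\mu(M)-\operatorname{tr}(M\rho^{\otimes N})\big)^2\ \Big|\ \mathcal E\Big]
=O\Big(\frac{dN}m+\frac{d^4N^2}{m^2}\Big).
$$

### 4.1 Proof of Theorem 2 using Theorem 4

For a test on $N$ copies, let $M$ be its accepting operator. Take $m$ to be a large multiple of $d^2N$, and compare $\hat\mu(M)$ with $1/2$.

For an estimator, first raise the success probability to $0.99$ by taking the median of a constant number of runs. Partition $\mathbb R$ into half-open intervals of length $2\varepsilon$. The interval containing the estimate is the outcome of a POVM $\{M_y\}$. Put $p_y=\operatorname{tr}(M_y\rho^{\otimes N})$.

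Every signed sum of the $M_y$ has norm at most one. Apply Theorem 4 to such a sum and average over independent uniform signs. For a suitable $m=O(d^2N)$ this gives

$$
\mathbb E\Big[\sum_y(\hat\mu(M_y)-p_y)^2\ \Big|\ \mathcal E\Big]\le0.004.
$$

Hence, with probability at least $0.89$, every $p_y$ is estimated to within $0.2$.

At most two intervals come within $\varepsilon$ of $f(\rho)$, and one of them has $p_y\ge0.495$. Every interval that does not come within $\varepsilon$ of $f(\rho)$ has $p_y\le0.01$. So some interval has $\hat\mu(M_y)\ge0.25$, and the midpoint of any such interval is within $2\varepsilon$ of $f(\rho)$. ∎

### 4.2 Proof of Theorem 4 using Lemmas 6 and 7

Fix a basis satisfying (3). For a complex $d\times d$ matrix $O$, put $O_\circ=O-\operatorname{tr}(\rho O)I$. Define the positive semidefinite forms

$$
\mathcal V(O)=\mathbb E\,|\operatorname{tr}(O(\hat\rho_1-\rho))|^2,
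$$

$$
Q_1(O)=\operatorname{tr}(\rho O_\circ^*O_\circ),\quad
Q_2(O)=\operatorname{tr}(\rho O_\circ O_\circ^*),\quad
Q_3(O)=\|O\|_F^2,\quad
Q_4(O)=|\operatorname{tr}(\rho O)|^2.
$$

**Lemma 6.** We have $\operatorname{tr}\hat\rho_i=1$, $\mathbb E\hat\rho_i=\rho$, and

$$
\mathcal V\preceq24d\,(Q_1+Q_2+\beta Q_3+\beta d\,Q_4).
$$

Let $\bar M$ be the average of $M\otimes I^{\otimes2N}$ over all permutations of the $3N$ copies. Let $M_k$ be the operator on $k$ copies obtained by contracting the other $3N-k$ copies of $\bar M$ against $\rho$.

**Lemma 7.** Let $k\le N$, and let $w\in\{1,2,3,4\}^k$ contain the letter $i$ exactly $k_i$ times. Then

$$
(Q_{w_1}\otimes\cdots\otimes Q_{w_k})(M_k)\le d^{\,2\min(k_1,k_2)+k_3}\binom N{k_1}^{-1}\binom N{k_2}^{-1}.
$$

Write $\Delta_i=\hat\rho_i-\rho$. Since each $\hat\rho_i$ has trace one, $\hat\mu(M)=\hat\mu(\bar M)$. Expanding gives

$$
\hat\mu(M)=\sum_{k=0}^N\binom{3N}k\binom mk^{-1}\sum_{|A|=k}\operatorname{tr}\Big(M_k\bigotimes_{i\in A}\Delta_i\Big).
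$$

The terms with $k>N$ vanish because $\operatorname{tr}\Delta_i=0$. The term $k=0$ is $\operatorname{tr}(M\rho^{\otimes N})$. Terms with different sets $A$ are orthogonal, so the mean squared error is

$$
\sum_{k=1}^N\binom{3N}k^2\binom mk^{-1}\mathcal V^{\otimes k}(M_k).\tag{4}
$$

Tensor powers preserve the order on positive semidefinite forms. We may therefore apply Lemma 6 and expand into $4^k$ words. Since $\beta\le1/N$, Lemma 7 bounds the contribution of a word, apart from the factor $(24d)^k$, by

$$
\beta^{k_3+k_4}\,d^{\,2\min(k_1,k_2)+k_3+k_4}\,(k/N)^{k_1+k_2}\le(dk/N)^k.
$$

Now use $\binom{3N}k\le(3eN/k)^k$ and $\binom mk\ge(m/k)^k$. The $k$th term of (4) is at most $(6400\,d^2N/m)^k$. So the terms with $k\ge2$ sum to $O(d^4N^2/m^2)$.

For $k=1$, the two lemmas give the better bound

$$
\frac{9N^2}m\cdot24d\Big(\frac2N+2\beta d\Big)=432\Big(\frac{dN}m+\frac{d^4N^2}{m^2}\Big).\qquad∎
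$$

### 4.3 Proof of Lemma 6

The outcome $(a,b,\omega)$ has probability

$$
\frac{\rho_{aa}+\rho_{bb}+\omega\rho_{ab}+\bar\omega\rho_{ba}}{4(d-1)}.
$$

Summing over $\omega$ shows that $\hat\rho_i$ is unbiased, and its trace is clearly one. The two measurements are independent, so

$$
\begin{aligned}
\mathcal V(O)&\le\sum_a\rho_{aa}|O_{aa}|^2+2(d-1)\sum_{a<b}(\rho_{aa}+\rho_{bb})(|O_{ab}|^2+|O_{ba}|^2)\\
&\le2d\operatorname{tr}\big(\operatorname{diag}(\rho)(O^*O+OO^*)\big).
\end{aligned}
$$

Since $\mathcal V(O)=\mathcal V(O_\circ)$, condition (3) gives

$$
\mathcal V(O)\le6d\big(Q_1(O)+Q_2(O)+2\beta\|O_\circ\|_F^2\big).
$$

Finally, $\|O_\circ\|_F^2\le2Q_3(O)+2d\,Q_4(O)$. ∎

### 4.4 Proof of Lemma 7

Let $\psi\in\mathbb C^d\otimes\mathbb C^d$ purify $\rho$, and let $P$ project onto $\mathcal K=\psi^\perp$. Then $Q_i(O)=\|\Lambda_i(O)\|_F^2$, where

$$
\Lambda_1(O)=P(O\otimes I)\psi,\quad
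\Lambda_2(O)=\psi^*(O\otimes I)P,\quad
\Lambda_3(O)=O,\quad
\Lambda_4(O)=\psi^*(O\otimes I)\psi.
$$

The quantity to be bounded is therefore $\|W\|_F^2$, where $W=(\Lambda_{w_1}\otimes\cdots\otimes\Lambda_{w_k})(M_k)$ is an operator

$$
W:\ \mathcal K^{\otimes k_2}\otimes(\mathbb C^d)^{\otimes k_3}\longrightarrow\mathcal K^{\otimes k_1}\otimes(\mathbb C^d)^{\otimes k_3}.
$$

Its rank is at most $d^{\,2\min(k_1,k_2)+k_3}$. It remains to bound $\|W\|$.

Split the $3N$ positions into three blocks of size $N$. Fix a set $T$ of $k_3$ positions in the third block, and attach a purifying register to every position outside $T$. Let $x$ and $y$ be unit vectors in the target and the domain of $W$.

For a $k_1$-subset $A$ of the first block, form a vector $x_A$ as follows. Put the $\mathcal K$ factors of $x$ at $A$ in increasing order, put its $\mathbb C^d$ factors at $T$, and put $\psi$ everywhere else. Define $y_B$ in the same way for a $k_2$-subset $B$ of the second block.

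By permutation invariance, $\langle x,Wy\rangle=\langle x_A,(\bar M\otimes I)y_B\rangle$ for all $A$ and $B$. The vectors $x_A$ are orthonormal because $\mathcal K\perp\psi$, and so are the vectors $y_B$. Averaging over $A$ and $B$, and using $\|\bar M\|\le1$, we obtain

$$
|\langle x,Wy\rangle|\le\binom N{k_1}^{-1/2}\binom N{k_2}^{-1/2}.
$$

The lemma follows from $\|W\|_F^2\le\operatorname{rank}(W)\|W\|^2$. ∎

**Remark 1.** Small eigenvalues are necessary for a superlinear overhead. Suppose it is promised that $\rho\succeq I/(\kappa d)$. Measure each copy in a Haar-random basis, and set $\hat\rho=(d+1)gg^*-I$ on outcome $g$. Then

$$
\mathcal V(O)\le3\|O_\circ\|_F^2\le3\kappa d\,Q_1(O),
$$

where the first inequality is the variance bound of [HKP20]. Only the word $1^k$ now occurs in the bound on (4). Hence $O(\kappa dN)$ nonadaptive measurements suffice.

## 5 Converse

Section 1.1 showed that $C(\mathcal P_{r,s,\varepsilon})=O(1/\varepsilon)$. The matching lower bound holds because the two diagonal states in (1) have trace distance $\varepsilon$. We now bound $C_1$.

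### 5.1 The Hard Instance

Set

$$
\gamma=\frac1{K\log d},\qquad a=10^{-3},\qquad\tau=a\sqrt{\frac rs},\qquad\sigma^2=\frac{\varepsilon r}{2\tau s}=500\,\varepsilon\sqrt{\frac rs}.
$$

By hypothesis, $1\le s\le\gamma r$. In particular $r\ge K\log d$, and $\sigma\le1$ when $K$ is large. We call a quantity *small* if it tends to zero as $K\to\infty$, uniformly in the other parameters.

We show that no single-copy algorithm succeeds with

$$
n\le\frac{\gamma r^2}{\sigma^2}=\frac{r^{3/2}\sqrt s}{500K\varepsilon\log d}\tag{5}
$$

copies. Let $G$ be an $r\times s$ standard Gaussian matrix. For $j\in\{0,1,2\}$, define the state

$$
\rho^{(j)}(G)=\frac1{Z^{(j)}}\begin{pmatrix}I_r&\sigma G\\ \sigma G^*&\sigma^2(G^*G+j\tau I_s)\end{pmatrix},
\qquad Z^{(j)}=r+\sigma^2(\|G\|_F^2+j\tau s).
$$

The values $j=0$ and $j=2$ are the two hypotheses. The value $j=1$ is used only in the analysis.

Fix a deterministic single-copy algorithm with $n$ rounds. Let $P^{(j)}$ be the law of its transcript $Y$ on copies of $\rho^{(j)}(G)$, averaged over $G$.

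**Lemma 8.** If $K$ is large enough and (5) holds, then $d_{TV}(P^{(0)},P^{(2)})\le0.2$.

### 5.2 Proof of Theorem 3 using Lemma 8

By Lemma 3, $\|G\|\le2\sqrt r$ except with small probability. Assume this, and put $\delta=\sigma^2r$.

The singular value decomposition of $G$ splits $Z^{(j)}\rho^{(j)}$ into an identity of size $r-s$ and $s$ blocks of the form

$$
\begin{pmatrix}1&g\\g&g^2+j\tau\sigma^2\end{pmatrix},\qquad g^2\le4\delta.
$$

Each block has determinant $j\tau\sigma^2$ and larger eigenvalue $1+O(\delta)$. Also $Z^{(j)}=r(1+O(\delta))$, $2\tau\sigma^2/r=\varepsilon/s$ and $\varepsilon\le\delta$. So the eigenvalues of $\rho^{(0)}$ and $\rho^{(2)}$ equal those of $\eta$ and $\nu$, respectively, up to factors $1+O(\delta)$.

Keep the eigenvectors and replace the eigenvalues by the exact ones. The old and new states commute. By Lemma 1, their $n$th tensor powers have trace distance $O(\delta\sqrt n)$. This is small, because

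$$
n\delta^2\le\gamma r^4\sigma^2\le500\,\gamma\,d^{9/2}\varepsilon\le500\,\gamma.\tag{6}
$$

An algorithm solving $\mathcal P_{r,s,\varepsilon}$ would therefore have acceptance probabilities on the two Gaussian mixtures that differ by at least $1/3-0.1>0.2$. Some fixing of its randomness preserves this gap, which contradicts Lemma 8. ∎

**Remark 2.** The assumption $\varepsilon\le d^{-5}$ is needed only in (6). Suppose that each eigenvalue is promised only to within a factor two of (1). Then no rounding is needed, and both bounds of Theorem 3 hold for all $\varepsilon\le d^{-2}$. This gives a spectral problem with $C=O(d^2)$ and $C_1=\Omega(d^4/\log^{3/2}d)$.

### 5.3 The Information in a Transcript

Refining a POVM cannot decrease total variation distance, so we may assume that all POVM elements have rank one. Write an element as $xx^*$ with $x=(v,u/\sigma)$, where $v\in\mathbb C^r$ and $u\in\mathbb C^s$. Over the outcomes of any one round,

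$$
\sum vv^*=I_r,\qquad\sum uu^*=\sigma^2I_s.\tag{7}
$$

Under $\rho^{(j)}(G)$, the outcome $(v,u)$ has probability $f^{(j)}/Z^{(j)}$, where

$$
f^{(j)}=|v+Gu|^2+j\tau|u|^2.
$$

We compare this with the weight $q=|v|^2+r|u|^2$, which does not involve $G$. A subscript $t$ on $v,u,f$ or $q$ refers to the outcome observed in round $t$. The joint density of $(G,Y)$ is

$$
p^{(j)}(G,Y)=\pi^{-rs}e^{-\|G\|_F^2}\prod_{t=1}^n\frac{f_t^{(j)}}{Z^{(j)}}.
$$

We omit the superscript when $j=1$.

**Removing heavily measured rows.** An algorithm can concentrate its effort on a few rows of $G$. We remove these rows as they appear. Summing over the outcomes of round $t$, let

$$
F_t=\frac1r\sum\frac{|u|^2}q\,vv^*.
$$

By (7), $\|F_t\|\le r^{-2}$ and $\operatorname{tr}F_t\le\sigma^2s/r$.

Start with $W_0=0$. Let $\Pi_t$ be the spectral projector of $W_{t-1}$ for the eigenvalues at most $\gamma r$, and set $W_t=W_{t-1}+\Pi_tF_t\Pi_t$. Both $F_t$ and $\Pi_t$ are determined before the outcome of round $t$.

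The matrix $W_t$ commutes with $\Pi_t$ and agrees with $W_{t-1}$ on $\ker\Pi_t$. So the projectors $\Pi_t$ decrease, and by induction $\|W_t\|\le\gamma r+r^{-2}$. Also $\operatorname{tr}W_n\le\gamma rs$ by (5). With $\Pi=\Pi_n$, we conclude that

$$
\Big\|\sum_t\Pi_tF_t\Pi_t\Big\|\le2\gamma r,\qquad\operatorname{rank}\Pi\ge r-s.\tag{8}
$$

**Weighting the remaining directions.** Let $\mathcal H=\{H\in\mathbb C^{r\times s}:\Pi H=H\}$. Define positive semidefinite operators $\mathcal I$ and $\mathcal A$ on $\mathcal H$ by

$$
\langle H,\mathcal IH\rangle=\sum_t\frac{|v_t^*Hu_t|^2}{q_t^2},\qquad\mathcal A=(1+\mathcal I)^{-1}.
$$

The objects $\Pi$, $\mathcal I$ and $\mathcal A$ depend only on $Y$.

**Lemma 9.** If $K$ is large enough, then under $p$ the following events hold together with probability at least $0.99$.

- $\mathcal E_1$: $f_t\ge q_t/50$ for every $t$.
- $\mathcal E_2$: $\big\|\sum_tu_tu_t^*/f_t-(n\sigma^2/Z)I_s\big\|\le2$.
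- $\mathcal E_3$: $\|\mathcal A^{1/2}(\Pi GX)\|_F\ge\frac23\sqrt r\,\|X\|_F$ for every $X\in\mathbb C^{s\times s}$.

### 5.4 Proof of Lemma 8 using Lemma 9

Fix $Y$, and let $\mathcal G_Y$ be the set of $G$ for which the three events hold. In this subsection, matrix spaces carry the real inner product $\operatorname{Re}\operatorname{tr}(A^*B)$.

**The displacement.** Let $B=B_G$ be the map $X\mapsto\mathcal A^{1/2}(\Pi GX)$ from Hermitian $s\times s$ matrices to $\mathcal H$. Let $U$ be the open set of $G$ for which the least singular value of $B$ exceeds $\sqrt r/2$. On $U$, define

$$
X_G=\frac\tau2(B^*B)^{-1}I_s,\qquad h=h(G)=\mathcal A^{1/2}BX_G.
$$

The adjoint of $X\mapsto\Pi GX$ is $H\mapsto\frac12(G^*H+H^*G)$. Hence

$$
G^*h+h^*G=\tau I_s.\tag{9}
$$

Since $B^*B\succeq r/4$, we also have $\|X_G\|_F\le2a/\sqrt r$ and

$$
\|h\|_F^2+\langle h,\mathcal Ih\rangle=\|BX_G\|_F^2\le\frac{\tau^2s}r=a^2.\tag{10}
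$$

The map $G\mapsto B_G$ is linear. So the derivative of $BX_G$ in direction $E$ is

$$
\big(1-B(B^*B)^{-1}B^*\big)B_EX_G-B(B^*B)^{-1}\,\tfrac12(E^*h+h^*E).
$$

It follows that $\|Dh[E]\|_F\le\|EX_G\|_F+\frac2{\sqrt r}\|h^*E\|_F$. Summing squares over a real orthonormal basis of $\mathbb C^{r\times s}$ gives

$$
\|Dh\|_F^2\le4r\|X_G\|_F^2+\frac{16s}r\|h\|_F^2\le32a^2.\tag{11}
$$

**The change of variables.** Define $\Phi_0(G)=G+h(G)$ and $\Phi_2(G)=G-h(G)$.

Both maps are injective on $\mathcal G_Y$. Indeed, two points with the same image are within Frobenius distance $2a$. By $\mathcal E_3$, the segment joining them lies in $U$. By (11), $h$ is a strict contraction on that segment, so the points coincide.

Let $J_0$ and $J_2$ be the absolute Jacobian determinants, and let $\zeta_i$ be the eigenvalues of $Dh$. Since $\sum_i|\zeta_i|^2\le\|Dh\|_F^2$,

$$
J_0J_2=\prod_i|1-\zeta_i^2|\ge1-32a^2.\tag{12}
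$$

**The likelihoods.** By (9), for both $j=0$ and $j=2$,

$$
\Phi_j(G)^*\Phi_j(G)+j\tau I_s=G^*G+\tau I_s+h^*h.
$$

Thus the displacement compensates for the change in noise to first order. Put

$$
b_t=\frac{|hu_t|^2}{f_t},\qquad c_t=\frac{2\operatorname{Re}(v_t^*hu_t)}{f_t}.
$$

Then

$$
f_t^{(0)}(\Phi_0)=f_t(1+b_t+c_t),\qquad f_t^{(2)}(\Phi_2)=f_t(1+b_t-c_t),\qquad Z^{(j)}(\Phi_j)=Z+\sigma^2\|h\|_F^2.
$$

Let $G\in\mathcal G_Y$. By $\mathcal E_1$ and (10), $\sum_tc_t^2\le10^4a^2$ and $b_t\le50a^2/r$. By $\mathcal E_2$,

$$
\Big|\sum_tb_t-\frac{n\sigma^2}Z\|h\|_F^2\Big|\le2a^2.
$$

In particular $\sum_tb_t\le3a^2r$, and so $\sum_tb_t^2\le150a^4$.

For $b\ge0$ we have $(1+b)^2-c^2\ge(1+b)^2(1-c^2)$ and $1+b\ge e^{b-b^2}$. Therefore

$$
\begin{aligned}
\frac{\sqrt{p^{(0)}(\Phi_0,Y)\,p^{(2)}(\Phi_2,Y)}}{p(G,Y)}
&\ge\sqrt{1-\sum_tc_t^2}\ \exp\Big(-\|h\|_F^2+\sum_t(b_t-b_t^2)-\frac{n\sigma^2}Z\|h\|_F^2\Big)\\
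&\ge\sqrt{1-10^4a^2}\ e^{-3a^2-150a^4}.
\end{aligned}\tag{13}
$$

With $a=10^{-3}$, the right side of (13) times $\sqrt{1-32a^2}$ exceeds $0.99$.

By injectivity, $P^{(j)}(Y)\ge\int_{\mathcal G_Y}p^{(j)}(\Phi_j(G),Y)\,J_j\,dG$ for $j=0,2$. The Cauchy–Schwarz inequality, (12) and (13) now give

$$
\sqrt{P^{(0)}(Y)P^{(2)}(Y)}\ge0.99\int_{\mathcal G_Y}p(G,Y)\,dG.
$$

Sum over $Y$. By Lemma 9 the sum is at least $0.98$, and Lemma 1 gives $d_{TV}(P^{(0)},P^{(2)})\le0.2$. ∎

### 5.5 Proof of Lemma 9

**Step 1: A smoothed experiment.** The score is large when an outcome is nearly orthogonal to the support of the state. We first remove this difficulty.

Choose a smooth function $\chi\ge1/100$ with $0\le\chi'\le1$ and $\chi(x)=x$ for $x\ge1/50$. Put $\tilde f=q\,\chi(f/q)$. Then

$$
\max(f,q/100)\le\tilde f\le\max(f,q/50).
$$

In the smoothed experiment, $G$ is still standard Gaussian. An outcome of round $t$ has probability $\tilde f/\tilde Z_t$, where $\tilde Z_t=\sum\tilde f\ge Z\ge r$.

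On $\mathcal E_1$ we have $\tilde f_t=f_t$ for all $t$, so the smoothed joint density is at most $p$ there. It therefore suffices to prove the lemma for the smoothed experiment. All probabilities below refer to it.

**Step 2: Coupling to an independent matrix.** Write $w=v+Gu$, and let

$$
\xi=\tfrac12\nabla_G\log\tilde f=\chi'(f/q)\,\frac{wu^*}{\tilde f}.
$$

Since $|w|^2\le\tilde f$ and $r|u|^2\le100\tilde f$, we have $\|\xi\|\le10/\sqrt r$.

Let $\mathbb E_{t-1}$ denote expectation given $G$ and the first $t-1$ outcomes. The log-likelihood $\phi_Y(G)=\sum_t\log(\tilde f_t/\tilde Z_t)$ satisfies

$$
\tfrac12\nabla\phi_Y=\sum_t(\xi_t-\mathbb E_{t-1}\xi_t).
$$

Using (7) and $ww^*\preceq2vv^*+2Guu^*G^*$, we obtain

$$
\mathbb E_{t-1}\xi_t^*\xi_t\preceq\frac{\sigma^2}rI_s,\qquad
\mathbb E_{t-1}\xi_t\xi_t^*\preceq\frac{100}r\sum\frac{|u|^2}q\,ww^*\preceq200\Big(F_t+\frac{\sigma^2}{r^2}GG^*\Big).
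$$

Given $G$, consider the martingale

$$
\Xi=\sum_t\Pi_t(\xi_t-\mathbb E_{t-1}\xi_t).
$$

Its increments have norm at most $20/\sqrt r$. By (5) and (8), both predictable variations have norm $O(\gamma(r+\|G\|^2))$. Lemmas 2 and 3 give

$$
\mathbb E\|\Xi\|=O\Big(\sqrt{\gamma r\log d}+\frac{\log d}{\sqrt r}\Big)=O\big(\sqrt{r/K}\big).
$$

Since the projectors decrease, $\Pi\cdot\frac12\nabla\phi_Y=\Pi\,\Xi$.

For each $Y$, apply Lemma 4 to the conditional law of $G$, with the seminorm $H\mapsto\|\Pi H\|$. The resulting matrix $G'$ is standard Gaussian conditionally on every $Y$. So $G'$ is *independent of the transcript*, and $\mathbb E\|\Pi(G-G')\|=O(\sqrt{r/K})$. Except with small probability,

$$
\|\Pi(G-G')\|\le0.1\sqrt r\qquad\text{and}\qquad\|G\|\le2\sqrt r.\tag{14}
$$

**Step 3: The vectors $u_t$.** By (7),

$$
R=\sum_t\Big(\frac{u_tu_t^*}{\tilde f_t}-\frac{\sigma^2}{\tilde Z_t}I_s\Big)
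$$

is a martingale. Its increments have norm at most $100/r$. Its predictable variation has norm at most $(100/r)\,n\sigma^2/r\le100\gamma$. Since $1/r\le\gamma$, Lemma 2 gives $\|R\|\le1$ except with probability $2s\,e^{-\Omega(K\log d)}$, which is small.

When $\|G\|\le2\sqrt r$, we have $\tilde f\le9q$. Hence, except with small probability,

$$
J:=\sum_t\frac{u_tu_t^*}{q_t}\preceq9(\gamma r+1)I_s\preceq18\gamma r\,I_s.\tag{15}
$$

The event (15) depends only on $Y$, so conditioning on it leaves $G'$ standard Gaussian.

**Step 4: The events $\mathcal E_1$ and $\mathcal E_2$.** Consider all outcomes, observed or not, of the $n$ POVMs used along $Y$. Call an outcome *exposed* if $|v|<4\sqrt r\,|u|$. Call it *bad* if it is exposed and

$$
|\Pi(v+G'u)|<\tfrac12\sqrt r\,|u|.
$$

Under (14), every outcome that is not bad has $f\ge q/50$:

- If it is not exposed, then $|w|\ge|v|/2$ and $q\le\frac{17}{16}|v|^2$.
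- If it is exposed, then $|w|\ge0.4\sqrt r\,|u|$. Hence $|v|\le|w|+2\sqrt r\,|u|\le6|w|$, and $q\le43|w|^2$.

Now condition on any $Y$ satisfying (15), and let $k=\operatorname{rank}\Pi\ge0.9r$. The standard Gaussian density on $\mathbb C^k$ is at most $\pi^{-k}$. So each exposed outcome is bad with probability at most

$$
\frac{(r/4)^k}{k!}\le e^{-r/5}.
$$

An exposed outcome has $q<17r|u|^2$. The number of observed exposed outcomes is therefore at most $17r\operatorname{tr}J=O(r^3)$. By (7), the sum of $q$ over all exposed outcomes is at most $17rn\sigma^2s=O(r^4)$.

By a union bound and Markov's inequality, the following hold except with small probability: no observed outcome is bad, and the sum of $q$ over bad outcomes is at most one.

Under (14), the first statement gives $\mathcal E_1$. The second gives $\sum_t(\tilde Z_t-Z)\le1$, and hence

$$
0\le\frac{n\sigma^2}Z-\sum_t\frac{\sigma^2}{\tilde Z_t}\le\frac{\sigma^2}{r^2}\le1.
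$$

Together with $\|R\|\le1$ and $\tilde f_t=f_t$, this gives $\mathcal E_2$.

**Step 5: The event $\mathcal E_3$.** Again condition on $Y$ satisfying (15). Let $\mathcal B=1-\mathcal A$, so that $\mathcal B\preceq1$ and $\mathcal B\preceq\mathcal I$. Consider the Gaussian operator

$$
\Gamma:\mathbb C^{s\times s}\to\mathcal H,\qquad\Gamma X=\mathcal B^{1/2}(\Pi G'X).
$$

For fixed $X$ and $H$,

$$
\mathbb E\|\Gamma X\|_F^2\le\sum_t\frac{|\Pi v_t|^2|Xu_t|^2}{q_t^2}\le\operatorname{tr}(XJX^*)\le18\gamma r\|X\|_F^2,
$$

$$
\mathbb E\|\Gamma^*H\|_F^2=s\,\|\mathcal B^{1/2}H\|_F^2\le\gamma r\|H\|_F^2.
$$

By Lemma 3, $\|\Gamma\|\le0.1\sqrt r$ except with probability $d^2e^{-\Omega(K\log d)}$. By the same lemma and (8), the least singular value of $\Pi G'$ is at least $0.8\sqrt r$ except with small probability. When both hold,

$$
\|\mathcal A^{1/2}(\Pi G'X)\|_F^2=\|\Pi G'X\|_F^2-\|\Gamma X\|_F^2\ge0.63\,r\|X\|_F^2.
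$$

By (14), replacing $G'$ by $G$ changes $\|\mathcal A^{1/2}(\Pi G'X)\|_F$ by at most $0.1\sqrt r\,\|X\|_F$. Since $\sqrt{0.63}-0.1>2/3$, the event $\mathcal E_3$ follows.

We have excluded a fixed number of events of small probability. Taking $K$ large completes the proof. ∎

## Appendix A: Proof of Lemma 4

Consider the diffusion

$$
dX_t=\big(-X_t+\tfrac12\nabla\phi(X_t)\big)\,dt+dB_t.
$$

Its drift is smooth and has linear growth, and the law of $X$ is invariant for it. Run it in stationarity on $(-\infty,0]$. Variation of constants gives

$$
X_0=\int_{-\infty}^0e^t\,dB_t+\int_{-\infty}^0e^t\,\tfrac12\nabla\phi(X_t)\,dt.
$$

Take $X=X_0$, and let $X'$ be the first integral. It is centered Gaussian with covariance $I/2$, as required. The bound follows from the triangle inequality and stationarity. ∎

## Appendix B: Proof of Lemma 5

Let $\beta_j=2^{-j}$, and let $L$ be the least integer with $\beta_L\le\beta$. For $j=0,\dots,L$, we construct matrices with

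$$
\tfrac12(\rho+\beta_jI)\preceq\Sigma_j\preceq\tfrac32(\rho+\beta_jI).\tag{16}
$$

The choice $\Sigma_0=I$ satisfies (16). At the end we output an eigenbasis of $\Sigma_L$. In that basis, $\operatorname{diag}(\rho)\preceq2\Sigma_L\preceq3(\rho+\beta I)$.

**One stage.** Suppose (16) holds for $j-1$. Then $F=\sqrt{\beta_j}\,\Sigma_{j-1}^{-1/2}$ satisfies $F\preceq I$ and $F\rho F\preceq2\beta_jI$. If the algorithm ever finds $\Sigma_{j-1}\not\succeq\beta_jI$, an earlier stage has failed, and it outputs an arbitrary basis.

For each of $m_j$ copies, draw a Haar-random basis $g_1,\dots,g_d$ and measure

$$
\{Fg_1g_1^*F,\ \dots,\ Fg_dg_d^*F,\ I-F^2\}.
$$

Record $(d+1)gg^*-I$ if the outcome is a basis vector $g$, and record zero otherwise. The record has mean $F\rho F$. Let $A$ be the average record, and set

$$
\Sigma_j=F^{-1}AF^{-1}+\beta_jI.
$$

If $\|A-F\rho F\|\le\beta_j/6$, then

$$
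\pm(\Sigma_j-\rho-\beta_jI)\preceq\tfrac16\Sigma_{j-1}\preceq\tfrac12(\rho+\beta_jI),
$$

which is (16).

**Concentration.** The observed vector $g$ has subprobability density $d\,g^*F\rho Fg\le2d\beta_j$ with respect to the uniform measure on the sphere. Under that measure, $\mathbb E(d|\langle x,g\rangle|^2)^k\le k!$ for every unit vector $x$. So the quadratic form of one record at $x$ has $k$th absolute moment at most $4d\beta_j2^kk!$.

Bernstein's inequality, applied on a $1/4$-net of size $9^{2d}$, gives

$$
\Pr\big(\|A-F\rho F\|>\beta_j/6\big)\le2\cdot9^{2d}e^{-\Omega(m_j\beta_j/d)}.
$$

Take $m_j$ to be a large constant times $(L-j+1)d^2/\beta_j$. The failure probabilities then sum to at most $0.01$, and $\sum_jm_j=O(d^2/\beta)$. ∎
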